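# The relaxed gradient projection method on the $\ell_1$-ball: a hidden penalty and critical dimensions for deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the convergence theorem of Vinh and Thuong extends to its motivating constraint $\|x\|_1\le t$ in large or infinite dimension. Let the operator be strongly monotone and Lipschitz continuous, let $\beta_k$ be the step sizes, and suppose that the squared norms $n_k$ of the subgradients are nondecreasing. We prove that, uniformly in the dimension, the iterates approach those of a forward-backward method for the penalty $(\|x\|_1-t)_+^2/(n_k\beta_k)$. If $n_k\beta_k\to\rho\in[0,\infty]$, they converge strongly, but for a binding constraint the limit is the solution only when $\rho=0$. For a deblurring model on $\mathbb Z^d$, with subgradients equal to $\pm1$ on the window that the iterates can reach, suitable step sizes exist if and only if $d=1$. Reflections raise this critical dimension to two, and no other step length along these subgradients goes further.

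**Mathematics Subject Classification (2010):** 47J20, 65K15, 90C25.

**Keywords:** Variational inequality, relaxed projection, penalty method, lower bound, LASSO problem, deblurring.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$ be strongly monotone and Lipschitz continuous. We consider the variational inequality problem of finding the unique $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

The gradient projection method [9] solves (1.1) with one projection onto $C$ per step. For $C=\{x:c(x)\le0\}$, Fukushima [7] replaced $C$ by a half-space built from a subgradient of $c$. Strong convergence of related methods was proved by Yamada and Ogura [14], Cegielski and Zalas [5], and Gibali, Reich and Zalas [8]. Vinh and Thuong [12] added inertia. They obtained strong convergence for all step sizes with $\beta_k\to0$ and $\sum\beta_k=\infty$, provided that $c$ is real-valued and $\partial c$ is bounded on bounded sets. Later, Singh and Necoara [11] gave rates for half-space methods in $\mathbb R^n$, with constants that depend on a bound for the subgradients. Without boundedness assumptions, the demiclosedness property behind the usual proofs can fail [2].

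The motivating example of [12] is $c(x)=\|x\|_1-t$. Its subgradients have norm up to $\sqrt n$ in $\mathbb R^n$. In $\ell_2$ it satisfies neither of the two hypotheses on $c$, although exact projection works well there [6]. This raises the following question: *What does the relaxed method compute on the $\ell_1$-ball when the dimension is large or infinite?*

We show that it solves a penalized problem, and we identify the penalty exactly. Let $n_k$ be the squared norm of the $k$-th subgradient, assumed nondecreasing, and suppose that $Ax^*\ne0$.

- The iterates follow a forward-backward method for the penalty $(\|x\|_1-t)_+^2/(n_k\beta_k)$, with an error tending to zero uniformly in the dimension (Theorem 3.5).
- If $n_k\beta_k\to\rho\in[0,\infty]$, they converge strongly. The limit is $x^*$ for $\rho=0$ and is infeasible otherwise. If $\sum1/n_k<\infty$, all admissible step sizes lead to the *unconstrained* solution (Theorem 3.6).
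- For the deblurring model of Example 4.3 on $\mathbb Z^d$, with subgradients equal to $\pm1$ on the computational window, projections can succeed only for $d=1$. Reflections succeed for $d\le2$, and no step length along these subgradients succeeds for $d\ge3$. The first two statements also hold for the usual sign subgradient, for almost all regularization weights (Theorem 4.4).

Penalty schemes are well studied [1], as is the averaging of oscillating subgradients [4]. Here the penalty is created by the oscillation itself. We are not aware of an earlier result that identifies it, or the resulting limits.

Section 2 contains the auxiliary results. In Section 3 we compare the algorithm with the penalty scheme and then consider other step lengths. Section 4 is devoted to the examples.

## 2. Preliminaries

Let $\Lambda$ be finite or countable, let $\mathcal H=\ell_2(\Lambda)$ with unit vectors $e_i$, and let $t>0$. Put
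$$c(x)=\|x\|_1-t\in(-\infty,\infty],\qquad C=\{x:c(x)\le0\},\qquad\Psi(x)=c(x)_+^2,$$
where $r_+=\max\{r,0\}$. The functions $c$ and $\Psi$ are convex and lower semicontinuous, with dense domain $\ell_1$. We have
$$\partial c(w)=\{\xi\in\mathcal H:\ |\xi_i|\le1,\ \xi_iw_i=|w_i|\ \ \forall i\}.$$
This set is nonempty exactly when $w$ has finite support. Its element of least norm is then $\operatorname{sgn}w$, where $\operatorname{sgn}0=0$.

Recall that $u=\operatorname{prox}_f(v)$ means $v-u\in\partial f(u)$. Proximal maps, metric projections $P_D$ and reflections $2P_D-I$ are nonexpansive, and $\|P_Dx-z\|^2\le\|x-z\|^2-\|x-P_Dx\|^2$ for $z\in D$; see [3].

Let $A$ be $\eta$-strongly monotone and $L$-Lipschitz continuous, and put $\kappa=\eta/2$. Expanding squares gives
$$\|(I-\beta A)x-(I-\beta A)y\|\le(1-\kappa\beta)\|x-y\|\qquad(0<\beta\le\eta/L^2),\tag{2.1}$$
$$\|x-\beta Ax-q\|^2\le(1-2\eta\beta)\|x-q\|^2+2\beta\langle Aq,q-x\rangle+\beta^2\|Ax\|^2\qquad(\beta>0).\tag{2.2}$$
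Let $\lambda=\|Ax^*\|_\infty$. Taking $y=\pm te_i$ in (1.1) gives $\langle Ax^*,x^*\rangle\le-\lambda t$. Hence
$$\langle Ax^*,x^*-q\rangle\le\lambda c(q)\quad\forall q\in\ell_1.\tag{2.3}$$

Fix positive sequences $\{\beta_k\}$ and $\{\epsilon_k\}$ with
$$\beta_k\to0,\qquad\sum_k\beta_k=\infty,\qquad\epsilon_k/\beta_k\to0.\tag{2.4}$$
Let $R$ bound both $\|A0\|$ and the norm of the starting point $x^1$. The letter $K$ denotes constants that depend only on $\eta,L,R,\{\beta_k\},\{\epsilon_k\}$. In particular, **they do not depend on $\Lambda$ or on the subgradients**.

Choose $k_0\ge2$ such that $\epsilon_k\le\beta_k\le\min\{1,\eta/L^2\}$ for $k\ge k_0$. Divide these indices into consecutive blocks $J_m=\{k_m,\dots,k_{m+1}-1\}$, $m\ge0$, with $1\le\sum_{k\in J_m}\beta_k\le2$. Put $\bar\beta_m=\sup_{k\ge k_m}\beta_k$. We need a block version of a lemma of Xu [13].

**Lemma 2.1.** *Let $\Delta_k,r_k\ge0$ satisfy $\Delta_{k+1}\le(1-\kappa\beta_k)\Delta_k+r_k$ for $k\ge k_1$, and let $\sum_{k\in J_m}r_k\le\omega_m$ for $m\ge1$. Then*
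$$\Delta_k\le e^{\kappa}\Big(e^{-\kappa m}\Delta_{k_1}+\sum_{j=1}^me^{-\kappa(m-j)}\omega_j\Big)\qquad(k\in J_m,\ m\ge1).\tag{2.5}$$
*Thus $\Delta_k\to0$ if $\omega_m\to0$. If $\beta_k=k^{-s}$, $\Delta_{k_1}\le K$ and $\omega_m\le Kk_m^{-\nu}$, where $s,\nu\in(0,1)$, then $\Delta_k\le Kk^{-\nu}$ for $k\ge k_1$.*

*Proof.* We have $\Delta_{k_{m+1}}\le e^{-\kappa}\Delta_{k_m}+\omega_m$, and $\Delta_k\le\Delta_{k_m}+\omega_m$ on $J_m$. This gives (2.5). If $\beta_k=k^{-s}$, then $k_{m+1}-k_m\le2k_{m+1}^s$, so $k_{m+1}/k_m\to1$. Therefore $k_{m+1}\le Ke^{\kappa(m-j)/2}k_j$ for $j\le m$, and (2.5) yields the last claim. □

**Lemma 2.2.** *If $g\in\partial\Psi(u)$ and $q\in\ell_1$, then*
$$\langle g,q-u\rangle\le2c(u)_+\big(c(q)_+-c(u)_+\big).$$

*Proof.* For $0<h<1$, the subgradient inequality at $u+h(q-u)$ and the convexity of $c_+$ give
$$h\langle g,q-u\rangle\le\big((1-h)c(u)_++hc(q)_+\big)^2-c(u)_+^2.$$
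Divide by $h$ and let $h\to0$. □

For $0<\rho<\infty$, let $p_\rho$ be the solution of the penalized problem
$$0\in Ap+\rho^{-1}\partial\Psi(p).$$
It is the unique fixed point of the contraction $\operatorname{prox}_{(\beta/\rho)\Psi}\circ(I-\beta A)$, where $\beta=\eta/L^2$. Put $p_0=x^*$, and let $p_\infty$ be the unique zero of $A$.

**Lemma 2.3.** *For $0<\rho,\rho'<\infty$ we have $\|p_\rho\|\le K$ and $\|p_\rho-p_{\rho'}\|\le K|1-\rho'/\rho|$. If $Ax^*\ne0$, then $p_\rho\notin C$ for every $\rho\in(0,\infty]$.*

*Proof.* Lemma 2.2 with $q=0$ gives $\langle Ap_\rho,p_\rho\rangle\le0$, so $\|p_\rho\|\le\|A0\|/\eta$. By monotonicity of $\partial\Psi$,
$$\langle\rho Ap_\rho-\rho'Ap_{\rho'},p_\rho-p_{\rho'}\rangle\le0.$$
Hence $\rho\eta\|p_\rho-p_{\rho'}\|\le|\rho-\rho'|\,\|Ap_{\rho'}\|$.

Suppose that $p_\rho\in C$. If $0<\rho<\infty$, Lemma 2.2 gives $\langle Ap_\rho,q-p_\rho\rangle\ge0$ for all $q\in\ell_1$, so $Ap_\rho=0$. This also holds for $\rho=\infty$. Thus $p_\rho=x^*$ and $Ax^*=0$. □

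## 3. The relaxed gradient projection algorithm on the $\ell_1$-ball

### 3.1. The algorithm

We recall the method of [12]. Its stopping test $x^{k+1}=w^k$ is omitted; it is never met in our examples.

**Algorithm 3.1** (Vinh and Thuong [12]).

**Step 0.** Take $x^0,x^1\in C$, $\theta\in[0,1)$ and sequences satisfying (2.4).

**Step 1.** For $k\ge1$, let $\alpha_k=\min\{\theta,\epsilon_k/\|x^k-x^{k-1}\|\}$, where $\epsilon_k/0=\infty$. Put
$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad y^k=w^k-\beta_kAw^k.$$

**Step 2.** Choose $\xi^k\in\partial c(w^k)$ and set $x^{k+1}=P_{C_k}y^k$, where
$$C_k=\{x:c(w^k)+\langle\xi^k,x-w^k\rangle\le0\}=\{x:\langle\xi^k,x\rangle\le t\}.$$

We work under the following conditions.

**(A1)** $A$ is $\eta$-strongly monotone and $L$-Lipschitz continuous.

**(A2)** Each $w^k$ has finite support, so that the algorithm is well defined.

**(A3)** The numbers $n_k=\|\xi^k\|^2$ satisfy $0<n_2\le n_3\le\cdots$.

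For $\xi^k=\operatorname{sgn}w^k$, the number $n_k$ counts the nonzero entries of $w^k$. Lemma 4.1 will verify (A2) and (A3) for generic regularized least squares problems.

We compare Algorithm 3.1 with the penalty scheme
$$u^2=0,\qquad v^k=u^k-\beta_kAu^k,\qquad u^{k+1}=\operatorname{prox}_{\Psi/n_k}(v^k).\tag{3.1}$$

### 3.2. Convergence analysis

The key lemma shows that the mean of two subgradients measures the $\ell_1$-norm of a nearby point.

**Lemma 3.2.** *Let $\xi\in\partial c(w)$ and $\xi'\in\partial c(w')$. There is $q\in\ell_1$ such that*
$$\|q\|_1=\tfrac12\langle\xi+\xi',w\rangle,\qquad\|q-w\|\le\|w-w'\|.$$

*Proof.* Put $q_i=\frac12(1+\xi_i\xi_i')w_i$. Since $\xi_i|w_i|=w_i$, we have $|q_i|=\frac12(\xi_i+\xi_i')w_i$. If $w_iw_i'>0$, then $q_i=w_i$. Otherwise $|q_i-w_i|\le|w_i|\le|w_i-w_i'|$. □

For $k\ge2$, write
$$a^k=y^k-x^{k+1},\qquad H_k=(\langle\xi^k,y^k\rangle-t)_+,$$
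$$g^k=v^k-u^{k+1},\qquad V_k=c(u^{k+1})_+,\qquad\Gamma_k=V_k^2/n_k.$$
Then $a^k=H_k\xi^k/n_k$, and $\langle\xi^k,x^{k+1}\rangle=t$ whenever $H_k>0$. Also $n_kg^k\in\partial\Psi(u^{k+1})$. Consequently, for all $q\in\ell_1$,
$$\|a^k\|^2=\frac{H_k^2}{n_k},\qquad\langle a^k,q-x^{k+1}\rangle\le\frac{H_k\,c(q)_+}{n_k},\tag{3.2}$$
$$\langle g^k,q-u^{k+1}\rangle\le\frac{2V_k\,(c(q)_+-V_k)}{n_k}.\tag{3.3}$$
In particular,
$$\|u^{k+1}-z\|^2\le\|v^k-z\|^2-4\Gamma_k-\|g^k\|^2\quad\forall z\in C.\tag{3.4}$$

**Lemma 3.3.** *Assume (A1)–(A3). The norms of $x^k,w^k,y^k,u^k,v^k$, $k\ge2$, are at most $K$. Moreover,*
$$\sum_{k\in J_m}\big(\|a^k\|^2+\Gamma_k\big)\le K\quad(m\ge0),\qquad\sum_{k\in J_m}\|g^k\|^2\le K\bar\beta_{m-1}\quad(m\ge1).$$

*Proof.* Since $0\in C_k$ and $\|w^k-x^k\|\le\epsilon_k$, (2.1) gives
$$\|x^{k+1}\|\le\|y^k\|\le(1-\kappa\beta_k)\|x^k\|+(1+R)\beta_k\qquad(k\ge k_0).$$
The finitely many earlier steps are controlled by $L$ and $R$. Thus $x^k,w^k,y^k$ are bounded by $K$, and this does not use (A3). By (3.4), the same argument applies to $u^k$ and $v^k$.

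For $k\ge k_0$, the projection inequality and (3.4) now give
$$\|a^k\|^2\le\|x^k\|^2-\|x^{k+1}\|^2+K\beta_k,\qquad4\Gamma_k\le\|u^k\|^2-\|u^{k+1}\|^2+K\beta_k.$$
Summing over $J_m$ proves the first estimate.

Next take $q=u^k$ in (3.3), with $k\ge3$. By (A3),
$$\langle g^k,u^k-u^{k+1}\rangle\le\frac{V_{k-1}^2-V_k^2}{n_k}\le\Gamma_{k-1}-\Gamma_k.$$
Since $u^k-u^{k+1}=g^k+\beta_kAu^k$, it follows that
$$\|g^k\|^2\le2(\Gamma_{k-1}-\Gamma_k)+K\beta_k^2.\tag{3.5}$$
The block $J_{m-1}$ has at least $1/\bar\beta_{m-1}$ elements, so $\Gamma_j\le K\bar\beta_{m-1}$ for some $j\in J_{m-1}$. Summing (3.5) over $j<k<k_{m+1}$ proves the second estimate. □

**Lemma 3.4.** *Assume (A1)–(A3). For $k\ge k_1$,*
$$\|x^{k+1}-u^{k+1}\|^2\le(1-\kappa\beta_k)\|x^k-u^k\|^2-\frac{(H_k-2V_k)^2}{n_k}+r_k,$$
*where*
$$r_k=K\Big(\epsilon_k+\beta_k\sqrt{\Gamma_k}+\|g^k\|\big(\|a^{k-1}\|+\beta_{k-1}+\beta_k\big)\Big).$$

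*Proof.* Let $q^k$ be given by Lemma 3.2 for $(w,\xi)=(w^k,\xi^k)$ and $(w',\xi')=(w^{k-1},\xi^{k-1})$. We have $\langle\xi^k,y^k\rangle\le t+H_k$ and $\langle\xi^{k-1},x^k\rangle\le t$. Both $y^k$ and $x^k$ lie within $K\beta_k$ of $w^k$. Hence
$$2c(q^k)_+\le H_k+K\beta_k\sqrt{n_k},\qquad\|y^k-q^k\|\le\|a^{k-1}\|+K(\beta_{k-1}+\beta_k).\tag{3.6}$$

Expanding $y^k-v^k=(x^{k+1}-u^{k+1})+a^k-g^k$, we obtain
$$\begin{aligned}\|x^{k+1}-u^{k+1}\|^2={}&\|y^k-v^k\|^2-\|a^k\|^2-\|g^k\|^2\\&+2\langle a^k,u^{k+1}-x^{k+1}\rangle+2\langle g^k,y^k-u^{k+1}\rangle.\end{aligned}$$
By (2.1), (3.2), (3.3) and (3.6),
$$\begin{aligned}
\|y^k-v^k\|^2&\le(1-\kappa\beta_k)\|x^k-u^k\|^2+K\epsilon_k,\\
-\|a^k\|^2+2\langle a^k,u^{k+1}-x^{k+1}\rangle&\le\frac{-H_k^2+2H_kV_k}{n_k},\\
2\langle g^k,y^k-u^{k+1}\rangle&\le\frac{2H_kV_k-4V_k^2}{n_k}+K\beta_k\sqrt{\Gamma_k}+2\|g^k\|\,\|y^k-q^k\|.
\end{aligned}$$
The two fractions add up to $-(H_k-2V_k)^2/n_k$. □

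We can now prove the main result.

**Theorem 3.5.** *Assume (A1)–(A3). There is a sequence $\delta_k\to0$, depending only on $\eta,L,R,\{\beta_k\},\{\epsilon_k\}$, such that Algorithm 3.1 and the scheme (3.1) satisfy*
$$\|x^k-u^k\|\le\delta_k\qquad(k\ge2).$$
*If $\beta_k=k^{-s}$ with $0<s<1$ and $\epsilon_k=O(k^{-3s/2})$, one can take $\delta_k=Kk^{-s/4}$.*

*Proof.* By Lemma 3.3 and the Cauchy–Schwarz inequality, the errors in Lemma 3.4 satisfy
$$\sum_{k\in J_m}r_k\le\omega_m:=K\Big(\bar\beta_{m-1}^{1/2}+\sup_{k\ge k_m}\frac{\epsilon_k}{\beta_k}\Big)\to0.$$
In the special case, $\omega_m\le Kk_m^{-s/2}$. Apply Lemma 2.1 to $\Delta_k=\|x^k-u^k\|^2$. □

**Theorem 3.6.** *Assume (A1)–(A3), and let $\{x^k\}$ be generated by Algorithm 3.1.*

1. *If $n_k\beta_k\to\rho\in[0,\infty)$, then $x^k\to p_\rho$ strongly.*
2. *If $n_k\beta_k\to\infty$ or $\sum_{k\ge2}1/n_k<\infty$, then $x^k\to p_\infty$ strongly. Here the positive numbers $n_k$ need not be monotone.*
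3. *If $n_k=n$ for $k\ge2$, $\beta_k=k^{-s}$ with $0<s<1$, and $\epsilon_k=O(k^{-3s/2})$, then*
$$\|x^k-p_{n\beta_k}\|\le Kk^{-\nu},\qquad\nu=\min\{s/4,1-s\}.$$

*In particular, if $Ax^*\neq0$ and $n_k\beta_k\to\rho\in[0,\infty]$, then $x^k\to x^*$ if and only if $\rho=0$.*

*Proof.* (1) By Theorem 3.5, it suffices to treat $\{u^k\}$.

*Case 1:* $\rho>0$. Then $p_\rho=\operatorname{prox}_{\Psi/n_k}(p_\rho-(\rho/n_k)Ap_\rho)$, so
$$\|u^{k+1}-p_\rho\|\le(1-\kappa\beta_k)\|u^k-p_\rho\|+|\beta_k-\rho/n_k|\,\|Ap_\rho\|.$$
The last term is $o(\beta_k)$, and Lemma 2.1 applies.

*Case 2:* $\rho=0$. By (2.3) with $q=u^{k+1}$,
$$\langle Ax^*,x^*-u^k\rangle\le\lambda V_k+K(\|g^k\|+\beta_k).$$
Combining this with (2.2) and (3.4), we get
$$\begin{aligned}\|u^{k+1}-x^*\|^2&\le(1-\kappa\beta_k)\|u^k-x^*\|^2+\Big(2\lambda\beta_kV_k-\frac{4V_k^2}{n_k}\Big)+\big(K\beta_k\|g^k\|-\|g^k\|^2\big)+K\beta_k^2\\&\le(1-\kappa\beta_k)\|u^k-x^*\|^2+K(n_k+1)\beta_k^2.\end{aligned}$$
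Again the last term is $o(\beta_k)$.

(2) Fix $q\in\ell_1$. By (3.2),
$$\|x^{k+1}-q\|^2\le\|y^k-q\|^2+\frac{2H_kc(q)_+-H_k^2}{n_k}\le\|y^k-q\|^2+\frac{\Psi(q)}{n_k}.$$
Thus (2.2) and Young's inequality give
$$\|x^{k+1}-q\|^2\le(1-\eta\beta_k)\|x^k-q\|^2+\frac{\beta_k\|Aq\|^2}{\eta}+\frac{\Psi(q)}{n_k}+o(\beta_k).$$
Under either hypothesis, $\sum_{k\in J_m}1/n_k\to0$. Lemma 2.1, applied to $(\|x^k-q\|^2-\|Aq\|^2/\eta^2)_+$, yields $\limsup\|x^k-q\|\le\|Aq\|/\eta$. Now let $q\to p_\infty$.

(3) The $k$-th step of (3.1) fixes $p_{n\beta_k}$. By (2.1) and Lemma 2.3, the numbers $\Delta_k=\|u^k-p_{n\beta_k}\|$ satisfy $\Delta_{k+1}\le(1-\kappa\beta_k)\Delta_k+K/k$ for $k\ge k_0$. Since $\sum_{k\in J_m}1/k\le2k_m^{s-1}$, Lemma 2.1 gives $\Delta_k\le Kk^{s-1}$. Add the estimate of Theorem 3.5.

The final assertion follows from (1), (2) and Lemma 2.3. □

### 3.3. Other step lengths

One may try to repair the method with a different step length along $\xi^k$, or by removing the cap $\epsilon_k$ on the inertia. The next result limits all such changes.

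**Proposition 3.7.** *Assume (A1). Let $\alpha_k\in[0,\theta]$ with $\theta<1$, let $h_k\in\mathbb R$ be arbitrary, and let $\beta_k\ge0$ be bounded with $\sum\beta_k=\infty$. Suppose that*
$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad x^{k+1}=w^k-\beta_kAw^k-h_k\xi^k,\qquad\xi^k\in\partial c(w^k),\tag{3.7}$$
*and that $\sum_{k\ge2}n_k^{-1/2}<\infty$. If $\{x^k\}$ converges strongly, its limit is $p_\infty$.*

*Proof.* Let $x^k\to\bar x$. Then $|h_k|\sqrt{n_k}$ is bounded, so $\sum|h_k|<\infty$. Suppose that $A\bar x\ne0$, and choose $z=\pm e_i$ with $\langle A\bar x,z\rangle=2\gamma>0$. For large $k$, the numbers $d_k=\langle x^k-x^{k-1},z\rangle$ satisfy
$$d_{k+1}\le\theta(d_k)_+-\gamma\beta_k+|h_k|.$$
Taking positive parts shows that $\sum(d_k)_+<\infty$. The same inequality then gives $\sum d_k=-\infty$, which contradicts convergence. □

The reflection step of Motzkin and Schoenberg [10] will show that this bound is sharp for deblurring.

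**Theorem 3.8.** *Replace the update in Algorithm 3.1 by $x^{k+1}=(2P_{C_k}-I)y^k$. Assume (A1)–(A3), and let $\{\beta_k\}$ be nonincreasing with*
$$\beta_k\sqrt{n_k}\to0,\qquad n_k(\beta_k-\beta_{k+1})\to0.$$
*Then $x^k\to x^*$ strongly.*

*Proof.* In this proof $K$ may also depend on $t$. With $H_k$ as before, $x^{k+1}=y^k-2H_k\xi^k/n_k$. Hence
$$\|x^{k+1}\|^2=\|y^k\|^2-4tH_k/n_k,\qquad\langle\xi^k,x^{k+1}\rangle\le t-H_k.$$
As in Lemma 3.3, the iterates are bounded and $\sum_{k\in J_m}H_k/n_k\le K$. For $k\ge k_1$, the argument for (3.6) now gives
$$2c(q^k)\le H_k-H_{k-1}+K\beta_k\sqrt{n_k},\qquad\|q^k-w^k\|\le\frac{2H_{k-1}}{\sqrt{n_{k-1}}}+K\beta_{k-1}.$$
Since $\|x^{k+1}-x^*\|\le\|y^k-x^*\|$, we obtain from (2.2) and (2.3) that
$$\|x^{k+1}-x^*\|^2\le(1-\kappa\beta_k)\|x^k-x^*\|^2+\lambda\beta_k(H_k-H_{k-1})+\frac{K\beta_kH_{k-1}}{\sqrt{n_{k-1}}}+o(\beta_k).$$
Therefore $\Delta_k=(\|x^k-x^*\|^2-\lambda\beta_kH_{k-1})_+$ satisfies the recursion of Lemma 2.1 with
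$$r_k=\lambda n_k(\beta_k-\beta_{k+1})\frac{H_k}{n_k}+K\beta_k\sqrt{n_k}\,\frac{H_{k-1}}{n_{k-1}}+o(\beta_k).$$
The block sums of $r_k$ tend to zero, so $\Delta_k\to0$. Finally, $\beta_kH_{k-1}\le K\beta_k\sqrt{n_k}\to0$. □

## 4. Examples

Throughout this section, $x^0=x^1=0$, $\xi^1=0$ and
$$(Ax)_i=(Mx)_i+\mu_ix_i-b_i.$$
Here $M$ is a bounded, symmetric, positive semidefinite operator whose columns have finite support. The vector $b$ has finite support with at least three elements. The weights $\mu_i$ lie in $[\mu_-,\mu_+]$, where $0<\mu_-<\mu_+$. "Almost every $\mu$" refers to independent uniformly distributed weights. Condition (A1) holds, and so does (A2) if each $\xi^k$ has finite support.

**Lemma 4.1.** *Fix $M,b,t,\theta,\{\beta_k\},\{\epsilon_k\}$. Run Algorithm 3.1 or its reflected version with $\xi^k=\operatorname{sgn}w^k$, and put $S_k=\operatorname{supp}w^k$. For almost every $\mu$:*

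1. *$\operatorname{supp}b=S_2\subseteq S_3\subseteq\cdots$, so (A3) holds;*
2. *if $j\in S_k\setminus S_{k-1}$ and $n_k|M_{ij}|>2\sum_l|M_{il}|$, then $i\in S_{k+2}$.*

*Proof.* The fixed data generate a countable field $F_0\subset\mathbb R$. For almost every $\mu$, the weights are algebraically independent over $F_0$. Fix such a $\mu$. Clearly $w^2$ is a positive multiple of $b$.

Suppose that $S_2\subseteq\dots\subseteq S_N$. Let $j\in S_N$, and let $k$ be the first index with $j\in S_k$. Let $F$ be the countable field of real numbers that are algebraic over $F_0(\mu_i:i\ne j)$. Before step $k$, the weight $\mu_j$ multiplies only zeros. So the entries of $x^k$ and $w^k$ lie in $F$, while $\mu_j$ is transcendental over $F$. For $k\le l\le N$,
$$x^{l+1}=T_l(w^l-\beta_lAw^l)+\frac{\gamma_lt}{n_l}\xi^l,\qquad T_l=I-\frac{\gamma_l}{n_l}\langle\xi^l,\cdot\rangle\xi^l,\tag{4.1}$$
with $\gamma_l\in\{0,1,2\}$. The matrices $T_l$ are rational, and $(T_l)_{jj}>0$ because $n_l\ge3$.

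Let $\tau$ be any real number transcendental over $F$. Consider the embedding $F(\mu_j)\to\mathbb R$ that fixes $F$ and sends $\mu_j$ to $\tau$. The later iterates lie in the field obtained by adjoining, one after another, the numbers $\|x^{l+1}-x^l\|$. These are square roots of sums of squares, so the embedding extends to a real embedding of that field. Denote images by a tilde.

The images satisfy (4.1) with the same $T_l,\gamma_l,\xi^l$ and with $\tau$ in place of $\mu_j$. If $\alpha_{l+1}=\theta$, then $\tilde w^{l+1}=(1+\theta)\tilde x^{l+1}-\theta\tilde x^l$. Otherwise $\|\tilde w^{l+1}-\tilde x^{l+1}\|=\epsilon_{l+1}$. As $\tau\to\infty$, induction on $l$ gives $\tilde x^l,\tilde w^l=O(\tau^{l-k})$ and
$$\tilde w^{l+1}=-\tau\,\vartheta_l\beta_l\,\tilde w_j^l\,T_le_j+O(\tau^{l-k}),\qquad\vartheta_l\in\{1,1+\theta\}.\tag{4.2}$$
Thus $\tilde w_j^{N+1}/\tau^{N+1-k}$ has a nonzero limit. An embedding maps zero to zero, so $w_j^{N+1}\ne0$. This proves (1).

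For (2), we may assume $i\notin S_{k+1}$. Then $w_i^l=x_i^l=0$ for $l\le k+1$. The hypothesis gives $(MT_ke_j)_i\ne0$. By (4.2) with $l=k$, we have $(M\tilde w^{k+1}-b)_i\ne0$ for large $\tau$. Hence
$$w_i^{k+2}=-(1+\alpha_{k+2})\beta_{k+1}(Mw^{k+1}-b)_i\ne0.\qquad\square$$

**Example 4.2 (the iteration count in $\mathbb R^n$).** Let $n\ge3$, $t=1$, $M=0$, $b=(2,n^{-2},\dots,n^{-2})$ and $\mu\in[1,1+1/n]^n$. Then $x^*=e_1$, and we can take $\eta=1$, $L=2$, $R=3$ for every $n$. Choose $\beta_k$ and $\epsilon_k$ as in Theorem 3.6(3). By Lemma 4.1, for almost every $\mu$ no $w^k$ with $k\ge2$ has a zero entry. The subgradients are therefore unique, and $n_k=n$.

For $\hat Ax=x-2e_1$, the penalized solution is $\hat p_\rho=(1+\frac{\rho}{\rho+2})e_1$. Strong monotonicity gives $\|p_\rho-\hat p_\rho\|\le\|A\hat p_\rho-\hat A\hat p_\rho\|\le3/n$. By Theorem 3.6(3),
$$\Big|\,\|x^k-x^*\|-\frac{n}{n+2k^s}\,\Big|\le Kk^{-\nu}+\frac3n.$$
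Hence, for fixed $\varepsilon\in(0,1)$, the last index with $\|x^k-x^*\|>\varepsilon$ is
$$(1+o(1))\Big(\frac{(1-\varepsilon)n}{2\varepsilon}\Big)^{1/s}\qquad(n\to\infty).$$
For the parameters $\beta_k=k^{-0.3}$ and $\epsilon_k=k^{-1.1}$ used in [12], this is of order $n^{10/3}$. By (2.1), exact gradient projection with the same step sizes needs a number of iterations that is bounded independently of $n$.

**Example 4.3 (deblurring on $\mathbb Z^d$).** Let $\Lambda=\mathbb Z^d$ and $Q_r=\{i:|i|_\infty\le r\}$. Fix integers $a\ge1$ and $a'\ge0$. Let $B$ be convolution with a kernel that is positive on $Q_a$ and zero elsewhere. The blur kernel of [12] has this form, with $d=2$ and $a=4$. Let the observation $f$ be positive on $Q_{a'}$ and zero elsewhere. We impose sparsity in the pixel basis and consider
$$\min\ \tfrac12\|Bx-f\|^2+\tfrac12\sum_i\mu_ix_i^2\quad\text{subject to}\quad\|x\|_1\le t.$$
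This is (1.1) with $M=B^*B$ and $b=B^*f$. We assume that $t<\|p_\infty\|_1$, or equivalently $Ax^*\ne0$.

Put $\ell_k=a+a'+2a(k-2)$. For $k\ge2$ we consider two rules for choosing $\xi^k\in\partial c(w^k)$:

**(S)** $\xi^k=\operatorname{sgn}w^k$;

**(W)** $\xi^k_i=\pm1$ on the window $Q_{\ell_k}$, with arbitrary signs at the zeros of $w^k$, and $\xi_i^k=0$ outside it.

We have $M_{ij}>0$ for $|i-j|_\infty\le2a$, and $M_{ij}=0$ otherwise. By induction, $x^k$ and $w^k$ are supported in $Q_{\ell_k}$, under either rule and for every iteration (3.7). So both rules are well defined.

**Theorem 4.4.** *In Example 4.3, fix the parameters of the algorithm. Statements (1)–(3) hold for every $\mu$ under rule (W), and for almost every $\mu$ under rule (S).*

1. *If $d=1$ and $k\beta_k\to\beta\in[0,\infty]$, Algorithm 3.1 converges strongly to $p_{4a\beta}$. This point is $x^*$ if and only if $\beta=0$.*
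2. *If $d\ge2$, Algorithm 3.1 converges strongly to the unconstrained minimizer $p_\infty\notin C$, whichever parameters satisfying (2.4) were fixed.*
3. *If $d\le2$ and $\beta_k=1/((k+1)\log(k+1))$, the reflected algorithm converges strongly to $x^*$.*

*If $d\ge3$ and rule (W) is used, no iteration (3.7) with parameters as in Proposition 3.7 converges strongly to $x^*$.*

*Proof.* We show that $n_k\sim(4ak)^d$. Under (W) this is clear, since $n_k=(2\ell_k+1)^d$.

Consider rule (S). We claim that
$$(-1)^kw_i^k>0\qquad\text{whenever }|i|_\infty=\ell_k.\tag{4.3}$$
This holds for $k=2$. If $|i|_\infty=\ell_{k+1}$, then
$$w_i^{k+1}=-(1+\alpha_{k+1})\beta_k\sum_{|j|_\infty=\ell_k}M_{ij}w_j^k,$$
and at least one of these $M_{ij}$ is positive. So (4.3) follows by induction.

By (4.3), the sites with $|j|_\infty=\ell_k$ belong to $S_k\setminus S_{k-1}$. Lemma 4.1(1) then gives $n_k\to\infty$. Since $M$ is a convolution with a finitely supported kernel, for large $k$ the inequality in Lemma 4.1(2) holds whenever $|i-j|_\infty\le2a$. Hence $Q_{\ell_{k+1}}\setminus Q_{\ell_k}\subseteq S_{k+2}$ for large $k$. It follows that, for some fixed $r$ and all large $k$,
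$$Q_{\ell_{k-1}}\setminus Q_r\subseteq S_k\subseteq Q_{\ell_k}.$$
This proves $n_k\sim(4ak)^d$.

Statements (1) and (2) now follow from Theorem 3.6. In (3), both $\beta_k\sqrt{n_k}$ and $n_k(\beta_k-\beta_{k+1})$ are $O(1/\log k)$, so Theorem 3.8 applies. For $d\ge3$ we have $\sum n_k^{-1/2}<\infty$, and Proposition 3.7 gives the last assertion. □

**Remark 4.5.** Inequality (4.3) holds for every $\mu$, and it gives $n_k\ge\ell_k^{d-1}$ under rule (S). Take $d=2$, constant weights and $\beta_k=k^{-0.3}$, as in [12]. Then $n_k\beta_k\to\infty$. By Theorem 3.6(2), Algorithm 3.1 with the sign subgradient converges to the unconstrained minimizer, with no genericity assumption.
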